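# The Expected Number of Local Minimizers of Truncated $\ell_{1-2}$ Minimization under Noisy Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many local minimizers the equality-constrained truncated $\ell_{1-2}$ model has, and whether prior support information reduces their number. For a Gaussian $m\times n$ matrix and Gaussian noise, we express the expected number exactly through the solution of one linear program. Suppose that $m/n\to\delta\in(0,1)$ and that the support and the prior have size $o(n)$. Let $\mathrm{SNR}_T$ be the signal-to-noise ratio of the penalized part of the signal. If $\mathrm{SNR}_T=O(n)$, the logarithm of the expected number is asymptotic to $a\sqrt{n/(1+b\,\mathrm{SNR}_T)}$, with explicit positive constants $a,b$ depending only on $\delta$. If $\mathrm{SNR}_T/n\to\infty$, the local minimizer is unique with probability tending to one. Correct prior information can therefore turn a problem with one local minimizer into one with $e^{\Theta(\sqrt n)}$ on average. The analysis extends to sufficiently small linear sparsity, and to arbitrary signals with bounded $\mathrm{SNR}_T$. Our lower bounds hold in expectation and, when $\mathrm{SNR}_T=o(n)$, with high probability after a bounded rank-one perturbation of the matrix and noise. We do not prove them for a typical unperturbed instance.

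**Keywords:** compressed sensing, truncated $\ell_{1-2}$ minimization, prior support information, local minimizers, Kac–Rice formula, DCA.

**AMS subject classifications:** 90C26, 94A12, 60D05.

## 1 Introduction

Compressed sensing seeks a sparse vector $x^0\in\mathbb R^n$ from $m<n$ linear measurements. Nonconvex penalties often recover more signals than the $\ell_1$ norm, but the algorithms used for them generally find only local minimizers. It is therefore useful to know how many local minimizers there are.

**Relaxed models.** Yin, Lou, He and Xin [2] studied the penalty $\|x\|_1-\|x\|_2$ and minimized it by the difference-of-convex algorithm (DCA). They showed that local minimizers are supported on linearly independent columns, which bounds their number by $\binom nm$. Bi and Tang [3] characterized local and global recovery by null space conditions. Ouyang and Yates [4] proved that global minimization is NP-hard.

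**Prior support information.** Indices known to be active can be removed from the penalty [5, 6]. With $T^C$ denoting these indices, Xie and Liang [1] consider

$$\min_{x\in\mathbb R^n}\ \|x_T\|_1-\|x_T\|_2\quad\text{subject to}\quad Ax=y.\tag{1}$$

They show that the uniform recovery conditions weaken as $T^C$ grows. They also apply DCA to (1) with Gaussian matrices and noisy data, keeping the equality constraint.

**The question.** The conditions in [1, 3] decide whether the true signal is a minimizer. Under noise it is not even feasible. How many local minimizers does (1) then have, and does a better prior leave fewer of them?

**Earlier work on landscapes.** Loh and Wainwright [7] bound the error of all stationary points of many nonconvex estimators, without counting them. The Kac–Rice formula has been used to count critical points of spin glasses [8] and of smooth empirical risks [9, 10]. These works concern growth on the scale $e^{cn}$. In our setting that growth rate is zero, and a finer analysis is needed. We know of no earlier asymptotic count for (1), even when $T^C=\emptyset$.

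**Contributions and outline.** All results concern Gaussian matrices and Gaussian noise. Put $t=|T^C|$, $M=m-t$ and $N=n-t$.

1. *Exact formula.* For $2\le M<N$, the expected number of local minimizers is the mean of an explicit function of the primal–dual solution of a linear program (Theorem 2.6).
2. *Asymptotics.* Let $M/N\to\delta\in(0,1)$, and let $x_T^0$ be sufficiently sparse or have bounded signal-to-noise ratio. When its rescaled entries have a limiting distribution, we find the exponent $\Lambda\asymp\sqrt{N/(1+\mathrm{SNR}_T)}$ of the expected number, including its leading constant (Theorem 2.10).
3. *Effect of the prior.* Under the same assumptions, the expected number tends to one exactly when $\mathrm{SNR}_T/N\to\infty$. For sublinear sparsity, the leading term of $\Lambda$ increases as correct indices are added to the prior (Corollaries 2.12 and 2.13).
4. *Nearby instances.* Under the same assumptions, if $\mathrm{SNR}_T=o(N)$, most instances lie within a bounded rank-one perturbation of one with at least $e^{(1-o(1))\Lambda}$ local minimizers (Theorem 2.15).

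Section 2 proves these results, Section 3 applies them to DCA, and Section 4 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $x_B$ for a subvector and $A_B$ for a column submatrix. The map $\operatorname{soft}(a,\theta)=\operatorname{sign}(a)(|a|-\theta)_+$ acts entrywise, and $Z$ is a standard normal variable. Throughout,

$$y=Ax^0+\sigma e,\qquad \mathrm{SNR}_T=\|x_T^0\|^2/\sigma^2,$$

where $A$ and $e$ have independent standard normal entries, and $x^0$, $\sigma>0$ and $T$ are deterministic. We assume $2\le M<N$ and put $d=N-M$. The inclusion $T^C\subseteq\operatorname{supp}(x^0)$ is assumed only where stated.

## 2 Main Results

We first define the quantity to be computed and eliminate the unpenalized variables.

**Definition 2.1.** *A feasible point of (1) is a local minimizer if no feasible point in some neighbourhood of it has a smaller objective value. The number of local minimizers is denoted by $\mathcal N$.*

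**Remark 2.2 (Eliminating the known indices).** We use the projection familiar from partial sparse recovery [11]. Let the rows of $P\in\mathbb R^{M\times m}$ be an orthonormal basis of $\operatorname{range}(A_{T^C})^\perp$, chosen as a function of $A_{T^C}$. Almost surely, $x\mapsto x_T$ is an affine bijection from the feasible set of (1) onto

$$\{z:\ PA_Tz=PA_Tx_T^0+\sigma Pe\}.$$

The matrix $P[A_T,e]$ is standard Gaussian. In all proofs we therefore rename $PA_T$, $Pe$ and $x_T^0$ as $A\in\mathbb R^{M\times N}$, $e$ and $x^0$, and work with the objective $\|x\|_1-\|x\|$.

### 2.1 An Exact Formula

Let $\mathcal G$ be the set of $(x,v)\in\mathbb R^N\times\mathbb R^N$ such that $B=\operatorname{supp}(x)$ has $M$ elements, $v_B=\operatorname{sign}(x_B)$ and $\|v_{B^C}\|_\infty<1$. On the piece with support $B$ we use the measure $dx_B\,dv_{B^C}$. Write $\xi=x/\|x\|$.

**Definition 2.3.** *Let $p$ be either a constant vector with $\|p\|\le1$ or the function $\xi$. A point $(x,v)\in\mathcal G$ is a $p$-pair if $Ax=y$ and $w:=v-p\in\operatorname{range}(A^\top)$.*

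For a given $x$ with support $B$, and for $z\in\mathbb R^N$, put

$$h=x-x^0,\qquad \hat h=(h,-\sigma),\qquad z^\sharp=\big(z,\langle z,h\rangle/\sigma\big),\qquad \hat A=[A,e],$$

$$D(z)=\Big(1-\frac{\|h_B\|^2}{\|\hat h\|^2}\Big)\|z_B\|^2+\frac{\langle z_B,h_B\rangle^2}{\|\hat h\|^2}.$$

Feasibility means $\hat A\hat h=0$, and $z^\sharp\perp\hat h$ for every $z$.

Let $G$ be an $(M-1)\times(N+1)$ matrix whose rows are independent standard Gaussian vectors in $\hat h^\perp$. The rows of $G_B$ have covariance $\Sigma=I-h_Bh_B^\top/\|\hat h\|^2$. Diagonalizing $\Sigma$ and expanding the determinant gives

$$\mathbb E\det\begin{pmatrix}z_B^\top\\G_B\end{pmatrix}^{2}=(M-1)!\;z_B^\top\operatorname{adj}(\Sigma)z_B=(M-1)!\,D(z).\tag{2}$$

For $z_B\ne0$, let $\ell_z(G)$ be this determinant divided by $\sqrt{(M-1)!\,D(z)}$. Define the random matrix

$$\hat A_{x,w}=U\begin{pmatrix}\chi\,(w^\sharp)^\top/\|w^\sharp\|\\G^{(w)}\end{pmatrix}.\tag{3}$$

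Here $U$, $\chi$ and $G^{(w)}$ are independent, $U$ is Haar orthogonal, $\chi$ has the chi distribution with $d+2$ degrees of freedom, and $G^{(w)}$ has density $\ell_w^2$ relative to the law of $G$.

**Lemma 2.4.** *For $p$ as in Definition 2.3 and every Borel function $\Psi\ge0$,*

$$\mathbb E\sum_{p\text{-pairs}}\Psi(x,v,\hat A)=\int_{\mathcal G}I_p(x,v)\,\mathbb E\Psi(x,v,\hat A_{x,w}),\tag{4}$$

*where $w=v-p$ and*

$$I_p(x,v)=\frac{\Gamma(\frac{M+1}2)\,\Gamma(\frac d2+1)}{\pi^{(N+1)/2}\,\sigma}\cdot\frac{D(w)}{\|\hat h\|^{M-1}\,\|w^\sharp\|^{d+2}}.\tag{5}$$

*Allowing $\|v_{B^C}\|_\infty=1$ almost surely produces no additional pairs.*

*Proof.* We use the following Kac–Rice formula [12, Theorems 6.2 and 6.4]. Let $F$ be a Gaussian field with $C^1$ paths from an open subset of $\mathbb R^j$ to $\mathbb R^j$. Suppose that each $F(z)$ has a density $\varphi_z$ and that almost surely $F'$ is invertible at every zero. Then

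$$\mathbb E\sum_{F(z)=0}\Psi=\int\varphi_z(0)\,\mathbb E\big[\,|\det F'(z)|\,\Psi\mid F(z)=0\big]\,dz$$

for bounded continuous weights $\Psi\ge0$ depending on $z$ and on a vector jointly Gaussian with $F$. Both sides define measures, so the formula extends to Borel weights.

Fix $B$ and take

$$F(x_B,u)=\big(\hat A\hat h,\ A_B^\top u-w_B\big)$$

on the set where $u\ne0$ and $x_B$ has no zero entry. Excluding $u=0$ loses nothing, since $\|w_B\|\ge\sqrt M-1>0$. Each value of $F$ has a density because $\sigma>0$ and $u\neq0$. The derivative is block triangular with diagonal blocks $A_B$ and $A_B^\top$. Its determinant is thus $\det(A_B)^2$, for either kind of $p$.

Write $u=U\mathbf e_1/\tau$, where $\tau>0$, $U$ is orthogonal and $\mathbf e_1$ is the first coordinate vector. Let $r$ be the first row of $U^\top\hat A$, and let $G$ consist of the other rows. Imposing $F=0$ and prescribing $v_{B^C}=(A^\top u+p)_{B^C}$ amounts to

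$$G\hat h=0,\qquad r=\tau w^\sharp.$$

The joint density of $(G\hat h,\langle r,\hat h\rangle,A^\top u)$ at $(0,0,w)$ is

$$(2\pi)^{-(M+N)/2}\,\sigma^{-1}\|\hat h\|^{-(M-1)}\,\tau^Ne^{-\tau^2\|w^\sharp\|^2/2}.$$

Under this conditioning, $G$ has the law used in (2), and

$$\det(A_B)^2=\tau^2(M-1)!\,D(w)\,\ell_w(G)^2.$$

In polar coordinates, $du$ becomes $2\pi^{M/2}\Gamma(M/2)^{-1}\tau^{-M-1}d\tau\,dU$. The total dependence on $\tau$ is therefore $\tau^{d+1}e^{-\tau^2\|w^\sharp\|^2/2}$. This gives the law (3), with $\chi=\tau\|w^\sharp\|$, and integrates to $2^{d/2}\Gamma(\frac d2+1)\|w^\sharp\|^{-d-2}$. Using

$$\frac{(M-1)!}{\Gamma(M/2)}=\frac{2^{M-1}}{\sqrt\pi}\,\Gamma\Big(\frac{M+1}2\Big)$$

and summing over $B$, we obtain (4) and (5). The calculation holds for all $v_{B^C}\in\mathbb R^d$, and the boundary of the cube is a null set. This proves the last claim. $\square$

The next lemma combines the support argument of [2] with a dual form of the criterion in [1, Theorem 2.4].

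**Lemma 2.5.** *Fix a constant vector $p$ with $\|p\|\le1$. Almost surely:*

- *(i) there is exactly one $p$-pair, and its first component is the unique solution of*
$$\min_x\ \|x\|_1-\langle p,x\rangle\quad\text{subject to}\quad Ax=y;\tag{6}$$
- *(ii) $(x,v)\mapsto x$ is a bijection from the $\xi$-pairs onto the local minimizers, and $1\le\mathcal N\le2^N$.*

*Proof.* Almost surely any $M$ columns of $[A,y]$ are independent, so every feasible point has at least $M$ nonzero entries. Both objectives are nonnegative and concave on the intersection of the feasible set with each closed orthant. Hence they attain their minima at vertices of these polyhedra, and such vertices have exactly $M$ nonzero entries.

Suppose that a feasible $x$ has more than $M$ nonzero entries. Its support carries a nonzero $z\in\ker A$, which is not parallel to $x$ because $y\ne0$. Then $\lambda\mapsto\|x+\lambda z\|_1-\|x+\lambda z\|$ is strictly concave near $0$. Thus every local minimizer has exactly $M$ nonzero entries, and $1\le\mathcal N\le\binom NM$.

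At a vertex solution of (6), the first-order condition gives $v\in\partial\|x\|_1$ with $v-p\in\operatorname{range}(A^\top)$. At a local minimizer it gives the same with $\xi$ in place of $p$. The vector $v$ is unique because $A_B$ is invertible, and $(x,v)\in\mathcal G$ by Lemma 2.4.

Conversely, at a pair of either kind, the derivative of the corresponding objective in a direction $z\in\ker A\setminus\{0\}$ is

$$\|z_{B^C}\|_1-\langle v_{B^C},z_{B^C}\rangle>0,\tag{7}$$

because $z_{B^C}\ne0$. For (6), convexity now gives uniqueness. For the nonconvex objective, (7) is at least a positive multiple of $\|z\|$, and the remainder near $x$ is $O(\|z\|^2)$. So $x$ is a strict local minimizer. $\square$

**Theorem 2.6 (Exact formula).** *Let $p$ be a constant vector with $\|p\|\le1$, and let $(x,v)$ be the $p$-pair of the reduced problem of Remark 2.2. Then*

$$\mathbb E\mathcal N=\mathbb E\,L(x,v),\qquad L=\frac{D(v-\xi)}{D(v-p)}\left(\frac{\|(v-p)^\sharp\|}{\|(v-\xi)^\sharp\|}\right)^{d+2}.\tag{8}$$

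*Proof.* By Lemmas 2.4 and 2.5, $I_p$ is the probability density of the $p$-pair, and $\mathbb E\mathcal N=\int_{\mathcal G}I_\xi$. Moreover $I_p>0$ on $\mathcal G$ and $L=I_\xi/I_p$. $\square$

**Remark 2.7.** For $p=0$, formula (8) expresses the count through basis pursuit. Comparing with a program that has exactly one solution cancels all factors of size $e^{cN}$. This is what allows us to resolve smaller scales.

### 2.2 Asymptotics

We consider a sequence of problems satisfying the following assumptions.

- **(H1)** $N\to\infty$ and $M/N\to\delta\in(0,1)$.
- **(H2)** There is $S\subseteq T$ with $|S|\le\varepsilon_0N$ and $\|x^0_{T\setminus S}\|_1=O(\sigma\sqrt N)$. The constant $\varepsilon_0=\varepsilon_0(\delta)>0$ is fixed in Lemma 2.8.
- **(H3)** The empirical distribution of $(\sqrt N x_i^0/\sigma)_{i\in T}$ converges weakly on $[-\infty,\infty]$ to the law of a variable $X$.

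Assumption (H2) covers $\varepsilon_0N$-sparse signals at every noise level, and all signals with bounded $\mathrm{SNR}_T$. Assumption (H3) always holds along a subsequence.

Take $Z$ independent of $X$. For $s,\theta>0$, let $V$ be the projection of $(X+sZ)/\theta$ onto $[-1,1]$, and put $H=sZ-\theta V$. For finite $X$ this means $H=\operatorname{soft}(X+sZ,\theta)-X$. Consider the system

$$\mathbb P(|X+sZ|>\theta)=\delta,\qquad \delta s^2=1+\mathbb EH^2.\tag{9}$$

Lemma 2.9 shows that it has a unique solution $(s_*,\theta_*)$. Define

$$Q^2=\sum_{i\in T}\mathbb E\operatorname{soft}\big(\sqrt N x_i^0/\sigma+s_*Z,\ \theta_*\big)^2,\qquad \Lambda=\frac{M\theta_*}{Q}.\tag{10}$$

Since $\mathbb E\operatorname{soft}(a+s_*Z,\theta_*)^2\asymp1+a^2$, we have

$$Q\asymp\sqrt{N(1+\mathrm{SNR}_T)},\qquad \Lambda\asymp\sqrt{\frac N{1+\mathrm{SNR}_T}}.\tag{11}$$

Scaling $x^0$ and $\sigma$ together does not change $\mathcal N$, so in the proofs we take $\sigma=\sqrt N$. We fix $p=x^0/\|x^0\|$, with $p=0$ if $x^0=0$, and write $\mu$ for the law of the $p$-pair. Estimates are for large $N$. The positive constants $c,C$ do not depend on $N$, and constants in $O(\cdot)$ do not depend on the accuracy parameters $\varepsilon,\varepsilon'$.

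We need two auxiliary lemmas.

**Lemma 2.8.** *There is $\varepsilon_0(\delta)>0$ with the following property. Under (H1) and (H2), for some constant $C_1$ and with probability at least $1-e^{-2N}$, every $p$-pair and every $\xi$-pair lies in*

$$\mathcal K=\{(x,v)\in\mathcal G:\ \|h\|\le C_1\sqrt N\}.$$

*Proof.* The standard Gaussian norm bound gives $\|\hat A\|\le5\sqrt N$ outside an event of probability $e^{-4N}$.

Put $j=\lfloor M/2\rfloor$. Let $W$ be $A^\top$ or an $M\times j$ column submatrix of $\hat A$. Its dimensions $a\times b$ satisfy $a\le N$ and $a-b\ge cN$. For a fixed unit vector $z$ and $0<\eta<1$, we have $\mathbb P(\|Wz\|\le2\eta\sqrt N)\le(C\eta)^a$. An $\eta/5$-net of the unit sphere therefore gives

$$\mathbb P\Big(\min_{\|z\|=1}\|Wz\|\le\eta\sqrt N,\ \|W\|\le5\sqrt N\Big)\le(15/\eta)^b(C\eta)^a\le e^{-4N}$$

for small $\eta=\eta(\delta)$. There are at most $2^{N+1}$ such matrices. With probability at least $1-e^{-2N}$, the norm bound holds and all their least singular values exceed $\eta\sqrt N$. We work on this event.

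Let $z\in\ker\hat A$, and let $J$ index its $j$ largest entries in magnitude. Then $\eta\|z_J\|\le5\|z_{J^C}\|\le5\|z\|_1/\sqrt j$. Hence

$$\|z\|_1\ge\kappa\sqrt N\,\|z\|\tag{12}$$

for some $\kappa=\kappa(\delta)>0$. Set $\varepsilon_0=\kappa^2/16$.

For a pair of either kind, write $w=A^\top u$. Since $\|w\|\le2\sqrt N$, we have $\|u\|\le2/\eta$ and

$$\langle w,h\rangle=\sigma\langle u,e\rangle\le10N/\eta.$$

On the other hand, $v_ih_i\ge-|h_i|$ on $S$, and $v_ih_i\ge|x_i|-|x_i^0|\ge|h_i|-2|x_i^0|$ off $S$. Applying (12) to $\hat h$ yields

$$\langle w,h\rangle\ge\|h\|_1-\big(2\sqrt{\varepsilon_0N}+1\big)\|h\|-2\|x^0_{S^C}\|_1\ge\Big(\frac\kappa2\sqrt N-1\Big)\|h\|-O(N).$$

The two bounds give $\|h\|=O(\sqrt N)$. $\square$

From now on $w=v-p$. Uniformly on $\mathcal K$,

$$\|z\|\le\|z^\sharp\|\le C\|z\|,\qquad c\|z_B\|^2\le D(z)\le\|z_B\|^2,\qquad \|\hat h\|^2\asymp\|w^\sharp\|^2\asymp D(w)\asymp N.\tag{13}$$

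To each point of $\mathcal K$ we attach

$$s=\frac{\|\hat h\|}{\sqrt M},\qquad \tau=\frac{\sqrt d}{\|w^\sharp\|},\qquad \theta=s\tau,\qquad (\zeta,\zeta_0)=\frac{\hat h}s+\tau w^\sharp\in\mathbb R^N\times\mathbb R.\tag{14}$$

**Lemma 2.9.** *Under (H1)–(H3), system (9) has exactly one solution in $(0,\infty)^2$. For $\varepsilon>0$, let $\mathcal K_\varepsilon$ be the subset of $\mathcal K$ on which*

$$|s-s_*|+|\theta-\theta_*|\le\varepsilon,\qquad \big|\|x\|-Q\big|+|\langle\zeta,p\rangle|+|\zeta_0|\le\varepsilon\sqrt N.$$

*Then $\mu(\mathcal K_\varepsilon)\ge1-e^{-cN}$ for some $c=c(\varepsilon)>0$.*

*Proof. Uniqueness.* Take two solutions and define $H_i,V_i$ from the same $(X,Z)$. Gaussian integration by parts gives $\mathbb E[ZH_i]=\delta s_i$. Therefore

$$\mathbb E[H_jV_i]=\frac{\delta s_is_j-\mathbb E[H_iH_j]}{\theta_i},$$

which equals $1/\theta_i$ when $i=j$. For finite $X$, $V_i$ is a subgradient of $|\cdot|$ at $X+H_i$. For infinite $X$, $V_1=V_2$. By monotonicity of subgradients,

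$$0\le\mathbb E[(H_1-H_2)(V_1-V_2)]=\big(\theta_1^{-1}+\theta_2^{-1}\big)\big(1+\mathbb E[H_1H_2]-\delta s_1s_2\big).$$

By (9), $\delta s_1s_2$ is the product of the norms of $(1,H_1)$ and $(1,H_2)$ in $\mathbb R\oplus L^2$. Equality thus holds in the Cauchy–Schwarz inequality, so $H_1=H_2$ and $s_1=s_2$. Since $\delta<1$, $X$ is finite with positive probability, and the first equation gives $\theta_1=\theta_2$.

*Comparison with a Gaussian measure.* By (13), $(s,\tau)$ stays in a fixed compact square in $(0,\infty)^2$. By orthogonality, $\|\zeta\|^2+\zeta_0^2=M+d=N$. Stirling's formula in (5) therefore gives, on $\mathcal K$,

$$I_p\le N^C(2\pi e)^{-N/2}s^{-M}\tau^d=N^Cs^{-M}\tau^d\,(2\pi)^{-N/2}e^{-\|\zeta\|^2/2}\,e^{-\zeta_0^2/2}.\tag{15}$$

Divide the square into $O(N^2)$ cells of diameter at most $1/N$. Fix a cell and a point $(s',\tau')$ in it, and consider the part of $\mathcal K$ whose parameters lie in that cell. Put

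$$\theta'=s'\tau',\qquad(\zeta',\zeta_0')=\hat h/s'+\tau'w^\sharp.$$

This vector is within $O(N^{-1/2})$ of $(\zeta,\zeta_0)$. Passing to primed quantities thus changes the right side of (15) by a bounded factor.

The map $(x,v)\mapsto\zeta'$ has Jacobian $(s')^{-M}(\tau')^d$. It is injective on $\mathcal G$, because $x+\theta'v=x^0+\theta'p+s'\zeta'$ forces

$$x=\operatorname{soft}(x^0+\theta'p+s'\zeta',\ \theta').\tag{16}$$

Consequently, on this part of $\mathcal K$, the distribution of $\zeta'$ under $\mu$ is at most $N^C$ times the standard Gaussian measure. For any $\varepsilon'\in(0,1)$, the subset where $|\zeta_0'|>\varepsilon'\sqrt N$ has mass at most $N^Ce^{-\varepsilon'^2N/2}$.

*Concentration.* Let $\zeta'$ be standard Gaussian and define $x$ by (16). Then $\|x\|_0$ is a sum of independent indicators, while $\|h\|$, $\|x\|$ and $\langle\zeta',p\rangle$ are $O(1)$-Lipschitz in $\zeta'$. By Hoeffding's inequality and Gaussian concentration, outside an event of probability $e^{-cN}$:

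- $\|x\|_0/N$ is within $\varepsilon'$ of its mean;
- $\|h\|$ and $\|x\|$ are within $\varepsilon'\sqrt N$ of their root mean squares;
- $|\langle\zeta',p\rangle|\le\varepsilon'\sqrt N$.

Deleting $\theta'p$ from (16) changes that mean by $O(N^{-1/2})$ and the root mean squares by $O(1)$. By (H3), the means of $\|x\|_0/N$ and $\|h\|^2/N$ then converge to the values of $\mathbb P(|X+sZ|>\theta)$ and $\mathbb EH^2$ at $(s',\theta')$. The convergence is uniform over the square, since the integrands are jointly continuous in the parameters and in $X\in[-\infty,\infty]$.

These estimates transfer to $\mu$ by the comparison above and a union bound over the cells. On $\mathcal K$ we have $\|x\|_0=M$ and $Ms^2=N+\|h\|^2$, and $\mu(\mathcal K)\ge1-e^{-2N}$. Hence, outside a set of $\mu$-measure $e^{-cN}$, the point $(s,\theta)$ solves (9) up to $O(\varepsilon')$.

Since $\varepsilon'$ is arbitrary, compactness gives an exact solution. Compactness and uniqueness show that the approximate solutions approach it as $\varepsilon'\to0$. Finally, replacing $(s',\theta')$ by $(s_*,\theta_*)$ changes the root mean square of $\|\operatorname{soft}(x^0+s'\zeta',\theta')\|$ by at most $\sqrt N(|s'-s_*|+|\theta'-\theta_*|)$. Taking $\varepsilon'$ small in terms of $\varepsilon$ completes the proof. $\square$

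**Theorem 2.10 (Expected number of local minimizers).** *Assume (H1)–(H3), and let $\Lambda$ be given by (10). For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $N$,*

$$e^{(1-\varepsilon)\Lambda}-e^{-cN}\ \le\ \mathbb E\mathcal N\ \le\ e^{(1+\varepsilon)\Lambda}+e^{-cN}.\tag{17}$$

*Moreover, with probability at least $1-e^{-cN}$, every local minimizer $x$ of (1) satisfies*

$$\Big|\,\|x_T-x_T^0\|^2/\sigma^2-(\delta s_*^2-1)\Big|\le\varepsilon.\tag{18}$$

*Proof.* Put $q=\xi-p$, so that $v-\xi=w-q$. Since $x=h+\|x^0\|p$,

$$q=\frac{h+(\|x^0\|-\|x\|)\,p}{\|x\|},\qquad \|q\|\le\min\Big\{2,\frac{2\|h\|}{\|x\|}\Big\}.\tag{19}$$

The function $\sqrt D$ is a seminorm. By (13), on $\mathcal K$,

$$\log\frac{D(w-q)}{D(w)}=O\Big(\frac{\|q\|}{\sqrt N}\Big),\qquad \log\frac{\|w^\sharp\|}{\|w^\sharp-q^\sharp\|}=\frac{\langle w^\sharp,q^\sharp\rangle}{\|w^\sharp\|^2}+O\Big(\frac{\|q\|^2}N\Big).$$

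Substitution in (8) gives

$$\log L=\tau^2\langle w^\sharp,q^\sharp\rangle+O(\|q\|).\tag{20}$$

In particular, $L\le e^{C\sqrt N}$ on $\mathcal K$.

Both $q^\sharp$ and $w^\sharp$ are orthogonal to $\hat h$. Taking inner products of $(\zeta,\zeta_0)$ with $q^\sharp$ and with $\hat h$, we obtain

$$\tau\langle w^\sharp,q^\sharp\rangle=\langle\zeta,q\rangle+\zeta_0\langle q,h\rangle/\sigma,\qquad \langle\zeta,h\rangle=Ms+\sigma\zeta_0.$$

On $\mathcal K_\varepsilon$, it follows from (19) that

$$\langle\zeta,q\rangle=\frac{Ms+O(\varepsilon N)}{\|x\|},\qquad \frac{\zeta_0\langle q,h\rangle}\sigma=\frac{O(\varepsilon N)}{\|x\|},\qquad \|q\|=\frac{O(\sqrt N)}{\|x\|}.$$

Since $Q\ge c\sqrt N$, for small $\varepsilon$ and large $N$ we conclude that

$$\log L=\frac{M\theta+O(\varepsilon N)}{\|x\|}=(1+O(\varepsilon))\Lambda\quad\text{on }\mathcal K_\varepsilon.\tag{21}$$

By Lemmas 2.8 and 2.9 and the bound $\mathcal N\le2^N$, the expected number of $\xi$-pairs outside $\mathcal K_\varepsilon$ is

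$$\int_{\mathcal K\setminus\mathcal K_\varepsilon}L\,d\mu+\int_{\mathcal G\setminus\mathcal K}I_\xi\ \le\ e^{C\sqrt N-cN}+2^Ne^{-2N}.\tag{22}$$

The expected number inside is $\int_{\mathcal K_\varepsilon}L\,d\mu$. As $\mu(\mathcal K_\varepsilon)\ge1-e^{-cN}$ and $\Lambda=O(\sqrt N)$, estimates (21) and (22) give (17) after rescaling $\varepsilon$.

By (22) and Markov's inequality, all $\xi$-pairs lie in $\mathcal K_\varepsilon$ except with exponentially small probability. Since $\|h\|^2/\sigma^2=Ms^2/N-1$, this gives (18). $\square$

**Remark 2.11 (Relation to earlier work).** System (9) is the state evolution of the Lasso [13] in the limit of vanishing regularization. Li and Wei [14] use equations of this kind for the risk of minimum $\ell_1$-norm interpolation. Here they also determine the expected number of local minimizers of a nonconvex problem. Adding dual variables before applying the Kac–Rice formula is close in spirit to the lifting in [10]. Estimate (18) is an exact counterpart, for model (1), of the uniform error bounds in [7].

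### 2.3 Consequences: Uniqueness and the Effect of the Prior

**Corollary 2.12 (Threshold).** *Assume (H1)–(H3).*

- *(a) $\mathbb E\mathcal N\to1$ if and only if $\mathrm{SNR}_T/N\to\infty$. In that case $\mathbb P(\mathcal N=1)\to1$.*
- *(b) If $\mathrm{SNR}_T=O(N)$, then $\log\mathbb E\mathcal N\sim\Lambda$.*
- *(c) If $\mathrm{SNR}_T=o(N)$, then $\mathbb P(\mathcal N\le e^{(1+\varepsilon)\Lambda})\to1$ for every $\varepsilon>0$.*

*Proof.* By (11), the three conditions on $\mathrm{SNR}_T$ mean that $\Lambda\to0$, that $\liminf\Lambda>0$, and that $\Lambda\to\infty$. Apply (17). For the probabilities, apply Markov's inequality to $\mathcal N-1\ge0$ in (a) and to $\mathcal N$ in (c). $\square$

**Corollary 2.13 (Sublinear sparsity).** *Assume (H1) and $\|x_T^0\|_0=o(N)$. Define $\tau_*$ and $\psi$ by $\mathbb P(|Z|>\tau_*)=\delta$ and $\psi=\mathbb E(|Z|-\tau_*)_+^2$. Then (H2) and (H3) hold, $\psi<\delta$, and*

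$$\Lambda\sim\frac{\delta\,\tau_*\sqrt N}{\sqrt{\psi+(\delta-\psi)\,\mathrm{SNR}_T}}.\tag{23}$$

*Proof.* Take $S=\operatorname{supp}(x_T^0)$ and $X=0$. System (9) gives $\theta_*=s_*\tau_*$ and $s_*^2(\delta-\psi)=1$.

Put $a_i=\sqrt N x_i^0/\sigma$. A zero entry contributes $s_*^2\psi$ to $Q^2$, and a nonzero entry contributes $a_i^2+O(|a_i|+1)$. By the Cauchy–Schwarz inequality, the errors sum to $o(N(1+\mathrm{SNR}_T))$. Hence $Q^2\sim N(s_*^2\psi+\mathrm{SNR}_T)$, which gives (23). $\square$

**Remark 2.14 (A correct prior increases the exponent).** Let $m/n\to\delta\in(0,1)$, $\|x^0\|_0=o(n)$ and $T^C\subseteq\operatorname{supp}(x^0)$. Then $N\sim n$, so to leading order the prior enters (23) only through $\mathrm{SNR}_T$. This ratio decreases when $T^C$ is enlarged. At the sampling ratio $\delta=1/4$ used in [1], the right side of (23) is approximately

$$\frac{0.878\,\sqrt n}{\sqrt{1+1.33\,\mathrm{SNR}_T}}.$$

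Suppose also that $\|x^0\|^2/(n\sigma^2)\to\infty$. Without a prior, the local minimizer is unique with probability tending to one. With a correct prior that leaves $\mathrm{SNR}_T=O(1)$, the same data give $e^{\Theta(\sqrt n)}$ local minimizers on average. The reason is visible in (21): the curvature of $\|x_T\|$ is $1/\|x_T\|$, and removing large entries from the penalty increases it.

A large mean could in principle be due to instances far from the typical ones. The next theorem shows that instances with this many local minimizers occur close to most instances.

**Theorem 2.15 (Nearby instances).** *Assume (H1)–(H3) and $\mathrm{SNR}_T=o(N)$. There is a constant $C$ such that, for every $\varepsilon\in(0,1)$, the following holds with probability tending to one. There exists $[A',e']$ such that $[A',e']-[A,e]$ has rank at most one and norm at most $C$, and model (1) with matrix $A'$ and data $A'x^0+\sigma e'$ has at least $e^{(1-\varepsilon)\Lambda}$ local minimizers.*

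*Proof.* It suffices to treat the reduced problem, since a perturbation $\Delta$ there is realized by adding $P^\top\Delta$ to $[A_T,e]$.

Draw $(x,v)$ from $\mu$. Construct $\hat A=\hat A_{x,w}$ and $\hat A'=\hat A_{x,w-q}$ by (3), using the same $U$ and $\chi$. By (4) and Lemma 2.5(i), $\hat A$ is standard Gaussian.

The determinant in (2) is linear in $z$. On $\mathcal K$ we therefore have

$$\|\ell_w-\ell_{w-q}\|_{L^2}\le2\sqrt{D(q)/D(w)}=O(N^{-1/2}).$$

The densities $\ell_w^2$ and $\ell_{w-q}^2$ thus differ by $O(N^{-1/2})$ in $L^1$. We may couple $G^{(w)}$ and $G^{(w-q)}$ so that they agree with probability $1-o(1)$. When they agree, $(x,v)\in\mathcal K$ and $\chi\le2\sqrt N$, the matrix $\hat A'-\hat A$ has rank at most one and norm at most $2\chi\|q^\sharp\|/\|w^\sharp\|=O(1)$.

By (21), choose $\varepsilon'$ such that $L\ge e^{(1-\varepsilon/2)\Lambda}$ on $\mathcal K_{\varepsilon'}$. Put $R=e^{(1-\varepsilon)\Lambda}$. Using $I_p=I_\xi/L$ and then (4) for $\xi$-pairs, we get

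$$\mathbb P\big((x,v)\in\mathcal K_{\varepsilon'},\ \mathcal N(\hat A')\le R\big)\le e^{-(1-\varepsilon/2)\Lambda}\,\mathbb E\big[\mathcal N\,\mathbf 1_{\{\mathcal N\le R\}}\big]\le e^{-\varepsilon\Lambda/2}.$$

The claim follows because $\Lambda\to\infty$ and $\mu(\mathcal K_{\varepsilon'})\to1$. $\square$

## 3 Implications for the Algorithm

In the reduced variables, the DCA of [1, 2] obtains $x^{j+1}$ by solving (6) with $p=x^j/\|x^j\|$, or with $p=0$ if $x^j=0$. We start from $x^1$ and stop when two consecutive iterates coincide.

**Proposition 3.1.** *Suppose that each subproblem is solved exactly and a vertex solution is returned. Almost surely, DCA stops from every starting point, and its possible outputs are exactly the local minimizers. If (H1)–(H3) hold and $\mathrm{SNR}_T/N\to\infty$, then with probability tending to one it returns the global minimizer from every starting point.*

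*Proof.* For $j\ge2$ the point $x^j$ is feasible, so

$$\|x^{j+1}\|_1-\|x^{j+1}\|\le\|x^{j+1}\|_1-\frac{\langle x^j,x^{j+1}\rangle}{\|x^j\|}\le\|x^j\|_1-\|x^j\|.$$

The first inequality is strict unless $x^{j+1}$ is a positive multiple of $x^j$. In that case the two points coincide, because $y\ne0$. There are finitely many vertices, so the iteration stops.

The final vertex satisfies the first-order condition with $p=\xi$. It is a local minimizer by Lemmas 2.4 and 2.5. Conversely, by (7), a local minimizer is the unique solution of its own subproblem. The last claim follows from Corollary 2.12(a). $\square$

## 4 Conclusion

For Gaussian matrices and Gaussian noise, we obtained an exact formula for the expected number of local minimizers of the truncated $\ell_{1-2}$ model. Under (H1)–(H3), its exponent has order $\sqrt{N/(1+\mathrm{SNR}_T)}$, with an explicit leading constant. For sublinear sparsity, a correct prior raises the leading term of this exponent. The additional local minimizers affect which point DCA may return, but with high probability they all have the same limiting error on the penalized coordinates, relative to the noise level.

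The main question left open concerns typical instances. When $\Lambda\to\infty$, we have not shown that an unperturbed Gaussian instance has many local minimizers with high probability, and the typical value of $\log\mathcal N$ may be smaller than $\Lambda$. The constant $\varepsilon_0$ in (H2) is not optimized, and it would be interesting to extend the small-noise result up to the recovery phase transition.
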